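# DISCRETE DECOMPOUNDING: BETWEEN SQUARE-ROOT AND CUBE-ROOT RATES

Claude

*Autonomous unpublished manuscript*

A distribution $p$ on the positive integers is to be estimated in total variation from $n$ Poisson random sums with a fixed rate $\lambda$. Buchmann and Grübel obtained the rate $n^{-1/2}$ if $\sum_i p_i^{1/2}<\infty$. We determine the minimax risk under the constraint $\sum_i p_i^{1/2}\le M$, for all $M\ge2$ and $n\ge M^2$, up to factors depending only on $\lambda$. Its order is $(M^2/n)^{1/3}$ while $n$ is bounded by a fixed power of $M$, and $e^{M\sqrt\lambda}n^{-1/2}$ as $n\to\infty$ with $M$ fixed. A projection of the plug-in estimator attains it. For an arbitrary class of distributions and known $\lambda$, a rate $n^{-\sigma}$, $0<\sigma\le1$, for directly observed summands implies the rate $(\log n/n)^{\sigma/(1+\sigma)}$ for decompounding. An example shows that this exponent cannot be improved.

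*AMS subject classifications.* Primary 62G05; secondary 62C20, 62P05.

*Key words and phrases.* Compound distributions, minimax risk, Panjer recursion, total variation.

## 1. Introduction

An insurer may have records of the total claim amount in each period but not of the individual claims. Similarly, the operator of a queue may count customers without seeing the groups in which they arrive. If the claims arrive at rate $\lambda$ and have mass function $p$ on $\mathbb N$, the totals $Y_1,\dots,Y_n$ are independent with mass function

$$q=\Psi(\lambda,p):=\exp\big(\lambda(p-\delta_0)\big).$$

Here $\delta_i$ is the unit mass at $i$, and the exponential is taken with respect to convolution in the real space $\ell_1=\ell_1(\mathbb N_0)$. How much accuracy is lost by observing totals instead of claims?

In the direct problem, where $n$ claims are observed, the empirical mass function has expected $\ell_1$-error at most $\phi(p)/\sqrt n$, with

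$$\phi(p):=\sum_i p_i^{1/2}.$$

For the inverse problem, Buchmann and Grübel (2003), henceforth BG, showed that a plug-in estimator is asymptotically normal in $\ell_1$ if $\phi(p)<\infty$. They remark that they had expected an ill-posed problem with a slower rate, and that the constant multiplying $n^{-1/2}$ can be large, particularly for large $\lambda$.

Later work has supported the view that decompounding is regular. Buchmann and Grübel (2004) obtained limit laws for recursively truncated estimators. Nickl and Reiß (2012) and Coca (2018) proved Donsker theorems, with covariances that match the information bounds of Trabs (2015). For finitely supported $p$, Gugushvili, Mariucci and van der Meulen (2020) proved posterior contraction in $\ell_1$ at the rate $n^{-1/2}$, up to logarithms. These results concern a fixed $p$ or shrinking neighborhoods of it. The impossibility results of Duval (2014) require the expected number of claims per period to tend to infinity.

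We show that a polynomial loss occurs for every fixed $\lambda>0$ once the error is considered uniformly in $p$. The reason is roughly as follows. A few common claim sizes can produce a large number $m$ of totals, each with probability of order $1/m$. If one of these values is also a rare claim size, with probability $h$ of order $(mn)^{-1/2}$, this cannot be detected. Such claims contribute $m\sqrt h$ to $\phi(p)$ and $mh$ to the error, and $m\sqrt h=M$ gives $mh=(M^2/n)^{1/3}$. Larger values of $m$ need sums with more terms, which are less likely. This eventually restores the rate $n^{-1/2}$ if $\phi(p)$ is bounded, and we determine the whole transition.

Several of our tools come from other problems. Thresholding over $\ell_p$-balls goes back to Donoho and Johnstone (1994), and Han, Jiao and Weissman (2015) use thresholding for directly observed discrete distributions. Projection onto a simplex is used for privatized data; see Acharya, Kairouz, Liu and Sun (2020). Our upper bound for arbitrary classes builds on an idea of Ben-David, Bie, Kamath and Lechner (2023), who apply an estimator to subsets of a contaminated sample and then select one of the results.

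Section 2 states the results and Section 3 deals with computation. The proofs occupy Sections 4 to 6, and Section 7 contains some comments.

## 2. Main results

The rate $\lambda>0$ is fixed throughout. Unless stated otherwise, $c,C,c_0,\dots$ are positive constants depending only on $\lambda$, and $\asymp$ denotes equality up to such factors. Let $\mathcal P$ be the set of probability mass functions on $\mathbb N$. For $\mathcal C\subset\mathcal P$ put

$$R_n(\mathcal C):=\inf_T\sup_{p\in\mathcal C}E\|T(Y_1,\dots,Y_n)-p\|_1 .$$

The infimum is over all $\mathcal P$-valued estimators, which may depend on $\lambda$ and $\mathcal C$. Let $D_n(\mathcal C)$ be the corresponding risk for a sample of size $n$ from $p$ itself.

We begin with the classes

$$\mathcal P_M:=\{p\in\mathcal P:\phi(p)\le M\},$$

for which $D_n(\mathcal P_M)\le M/\sqrt n$.

Let $q_n$ be the empirical mass function of the totals. The plug-in estimator of BG is given by $\lambda_n=-\log q_{n,0}$, $p_{n,0}=0$ and the inverse Panjer recursion

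$$p_{n,i}=\frac{q_{n,i}}{\lambda_nq_{n,0}}-\frac1{iq_{n,0}}\sum_{j=1}^{i-1}jp_{n,j}q_{n,i-j},\qquad i\in\mathbb N.\tag{1}$$

If $q_{n,0}\in\{0,1\}$ or if the solution is not summable, we put $p_n=\delta_1$. In all other cases $\Psi(\lambda_n,p_n)=q_n$. Hence the entries of $p_n$ always sum to 1, and there is a unique $t\ge0$ such that

$$p_{n,i}^\dagger:=(p_{n,i}-t)_+\tag{2}$$

defines an element $p_n^\dagger$ of $\mathcal P$. This is the Euclidean projection of $p_n$ onto $\mathcal P$. It uses neither $\lambda$ nor $M$.

For $a,b\ge0$ let

$$\alpha_k(a):=\frac{(a\sqrt\lambda)^k}{k!\sqrt n},\qquad \beta_k(b):=\Big(\frac{b^2\lambda^k}{k!\,n}\Big)^{1/3},$$

and define

$$\rho(n,M):=\max_{a,b\ge0,\ a+b\le M}\ \sum_{k=1}^\infty\min\{\alpha_k(a),\beta_k(b)\}.$$

The $k$th term accounts for the totals that consist of $k$ claims.

**THEOREM 1.** *For all $M\ge2$ and $n\ge M^2$,*

$$c\,\rho(n,M)\le R_n(\mathcal P_M)\le\sup_{p\in\mathcal P_M}E\|p_n^\dagger-p\|_1\le C\rho(n,M).$$

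**COROLLARY 2.** (a) *Let $A\ge2$. If $M\ge2$ and $M^2\le n\le M^A$ then, with constants depending on $\lambda$ and $A$,*

$$R_n(\mathcal P_M)\asymp(M^2/n)^{1/3}.$$

(b) *If $M=(\log n)^\gamma$ with fixed $\gamma\ge1$ then, as $n\to\infty$,*

$$R_n(\mathcal P_M)=n^{-(2\gamma-1)/(6\gamma-4)+o(1)}.$$

(c) *For every $M\ge2$,*

$$ce^{M\sqrt\lambda}\le\liminf_{n\to\infty}\sqrt n\,R_n(\mathcal P_M)\le\limsup_{n\to\infty}\sqrt n\,R_n(\mathcal P_M)\le Ce^{M\sqrt\lambda}.$$

In (b) the direct risk is at most $n^{-1/2+o(1)}$, whereas the decompounding exponent takes every value in $(1/3,1/2]$. By (c), the constant in front of $n^{-1/2}$ is exponential in $M$ for every estimator, although it is at most $M$ in the direct problem.

Section 6.3 of BG proposes two other modifications of $p_n$. The first, $p_n^{(1)}$, replaces the negative entries by 0 and rescales to total mass 1. The second, $p_n^{(2)}$, deletes the entries beyond $z_n:=\max_jY_j$. Neither can take the place of (2). Call $(T_n)$ *uniformly consistent* on $(\mathcal P_{M_n})$ if

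$$\sup_{p\in\mathcal P_{M_n}}P(\|T_n-p\|_1>\varepsilon)\to0\qquad\text{for all }\varepsilon>0.$$

**THEOREM 3.** *Let $M_n\ge2$. Each of $p_n$, $p_n^{(1)}$ and $p_n^{(2)}$ is uniformly consistent on $(\mathcal P_{M_n})$ if and only if $\log M_n=o(\log n)$. The estimator $p_n^\dagger$ is uniformly consistent whenever $M_n=o(\sqrt n)$.*

Thus the projection reduces the required sample size from superpolynomial in $M$ to just above quadratic.

The slow rates in Corollary 2 concern classes that grow with $n$. Our last result identifies the largest possible loss in the exponent for a fixed class.

**THEOREM 4.** *Let $0<\sigma\le1$.*

(a) *There is a class $\mathcal C\subset\mathcal P$ of finitely supported distributions such that, for all $n$,*

$$D_n(\mathcal C)\le4n^{-\sigma}\qquad\text{and}\qquad R_n(\mathcal C)\ge c\,n^{-\sigma/(1+\sigma)},$$

*where $c$ depends on $\lambda$ and $\sigma$.*

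(b) *Every class $\mathcal C\subset\mathcal P$ with $D_n(\mathcal C)=O(n^{-\sigma})$ satisfies*

$$R_n(\mathcal C)=O\big((\log n/n)^{\sigma/(1+\sigma)}\big).$$

In particular, compounding can turn the rate $n^{-1/2}$ into $n^{-1/3}$, and up to a logarithmic factor it cannot do worse.

## 3. Algorithmic aspects and a numerical example

In practice one stops (1) at $z_n$, sorts the resulting values, and solves the piecewise linear equation

$$\sum_{i=1}^{z_n}(p_{n,i}-t)_+=1$$

for $t\in\mathbb R$. The remark after Proposition 9 shows that Theorem 1 also holds for this finite version.

For the horse kick data, BG report $z_n=4$ and the plug-in values in the first row below. The threshold is $t\approx0.0143$.

| | $i=1$ | $i=2$ | $i=3$ | $i=4$ |
|---|---|---|---|---|
| plug-in | 0.9825 | 0.0396 | −0.0365 | 0.0207 |
| projection | 0.968 | 0.025 | 0 | 0.006 |

The small positive entries are reduced proportionally much more than the large one. Rescaling would preserve their ratios, which is harmful when many such entries are pure noise.

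## 4. Proof of Theorem 1

We write $\hat x(z)=\sum_ix_iz^i$ for $x\in\ell_1$ and $|z|\le1$. The convolution inverse of $q$ is $r=\exp(-\lambda(p-\delta_0))$, and $\|r\|_1\le e^{2\lambda}$. We repeatedly use that $q$ is the law of $\sum_iiN_i$, where the claim counts $N_i$ are independent and Poisson with means $\lambda p_i$.

### 4.1. The lower bound

Let $S$ be a set of $s$ distinct powers of two and let $w$ be the uniform distribution on $S$. A *point of level $j$* is a sum of $j$ distinct elements of $S$. Binary expansions are unique, so the levels are disjoint and level $j$ has $\binom sj$ points.

Given a set $A$ of points of levels $j(x)\ge2$ and numbers $h_x>0$, put

$$p^\omega:=\Big(1-\sum_{x\in A}\omega_xh_x\Big)w+\sum_{x\in A}\omega_xh_x\delta_x,\qquad\omega\in\{0,1\}^A.\tag{3}$$

We apply Assouad's method to this family; see Tsybakov (2009), Chapter 2, for the method and for the standard inequalities between distances used below.

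**LEMMA 5.** *There is a $c_0>0$ with the following property. Let $0<\eta\le1/2$ and $\kappa=\lambda(1-\eta)/s$. If $\sum_xh_x\le\eta$ and $h_x\le c_0\kappa^{j(x)/2}/\sqrt n$ for all $x\in A$, then the family (3) has minimax risk $R_n\ge\frac14\sum_xh_x$.*

PROOF. Let $H(f,g)=\|\sqrt f-\sqrt g\|_2$ be the Hellinger distance. Its square is bounded by $\|f-g\|_1$ and by the $\chi^2$-divergence. Neither $H$ nor $\chi^2$ increases under a Markov kernel.

Suppose that $\omega$ and $\omega'$ differ only at $x$, with $\omega_x=0$. Put $t=\lambda h_x$, $\mu=\lambda(1-\eta)$, $j=j(x)$ and $J=(1+1/\kappa)^j$. Since $(1+\kappa)^j\le e^{\kappa s}\le e^\lambda$,

$$t\le t\sqrt J\le c_0\lambda e^{\lambda/2}/\sqrt n.\tag{4}$$

In particular, we may assume that $t\le1$. For some nonnegative sequence $\nu$,

$$\lambda p^\omega=\nu+\mu w+tw,\qquad\lambda p^{\omega'}=\nu+\mu w+t\delta_x.$$

We remove the common convolution factor belonging to $\nu$ and compare the two remaining laws with $g=\Psi(\mu,w)$.

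For the first law, the Hellinger distance between two Poisson distributions gives

$$H(\Psi(\mu+t,w),g)\le\sqrt{\mu+t}-\sqrt\mu\le t/\sqrt{2\lambda}.$$

For the second, note that $g$ is the law of $\sum_{i\in S}iN_i$ with independent Poisson counts of mean $\kappa$. We obtain $g\star\delta_x$ by increasing $j$ of these counts by one. On the space of counts the likelihood ratio is a product of $j$ factors $N_i/\kappa$, and its second moment is $J$. Hence

$$H\big((1-t)g+t\,g\star\delta_x,\ g\big)\le t\sqrt J.$$

Further, $\|\Psi(t,\delta_x)-(1-t)\delta_0-t\delta_x\|_1=2t(1-e^{-t})\le2t^2$. The triangle inequality now yields

$$H\big(\Psi(\lambda,p^\omega),\Psi(\lambda,p^{\omega'})\big)\le t\big((2\lambda)^{-1/2}+\sqrt2+\sqrt J\big).$$

By (4), this is at most $1/(2\sqrt n)$ if $c_0$ is small. The laws of the two samples then have total variation distance at most $1/2$. Since $p^\omega_x=0$ and $p^{\omega'}_x=h_x$, every estimator $T$ satisfies

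$$E_\omega|T_x-p_x^\omega|+E_{\omega'}|T_x-p_x^{\omega'}|\ge h_x/2.$$

Averaging over $\omega$ and summing over $x$ completes the proof. □

Take $S=\{1,2\}$, $A=\{3\}$, $\eta=1/2$ and $h_3=\min\{c_0\lambda,1\}/(4\sqrt n)$. Then $\phi(p^\omega)\le\sqrt2+1/2<2$, so that

$$R_n(\mathcal P_M)\ge c/\sqrt n.\tag{5}$$

Together with $j!\ge(j/e)^j$ this gives, for every $a\ge0$,

$$\sum_{j>3a\sqrt\lambda}\alpha_j(a)\le n^{-1/2}\sum_{j\ge1}(e/3)^j\le CR_n(\mathcal P_M).\tag{6}$$

**PROPOSITION 6.** *Let $M\ge2$, $n\ge M^2$ and $a+b\le M$. If $2\le k\le3a\sqrt\lambda$ and $\alpha_k(a)\le\beta_k(b)$, then*

$$\sum_{j=2}^k\alpha_j(a)\le CR_n(\mathcal P_M).$$

PROOF. The sum is at most $e^{a\sqrt\lambda}/\sqrt n$. By (5) we may therefore assume that $a\ge\max\{2,36\sqrt\lambda\}$, so that $k\le a^2/12$. Take $s=\lfloor a^2\rfloor$ and $\eta=1/k$. Let $A$ consist of all points of levels $2,\dots,k$, and put

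$$h_x=c_1(\sqrt\lambda/a)^{j(x)}/\sqrt n.$$

Since $(1-1/k)^{k/2}\ge1/2$, the individual bounds in Lemma 5 hold if $c_1\le c_0/2$.

For $j\le k$ we have

$$\frac{a^{2j}}{j!}\ge\binom sj\ge\frac{a^{2j}}{j!}\Big(1-\frac j{a^2}\Big)^j\ge\frac{a^{2j}}{j!}e^{-2j^2/a^2}\ge\frac{a^{2j}}{j!}e^{-18\lambda}.$$

Therefore

$$c_1e^{-18\lambda}\sum_{j=2}^k\alpha_j(a)\le\sum_xh_x\le c_1\sum_{j=2}^k\alpha_j(a).\tag{7}$$

Also, $\alpha_{j-1}(a)\le3\alpha_j(a)$ for $j\le k$, and $b^2\le n$. Thus

$$k\sum_{j=2}^k\alpha_j(a)\le k3^k\beta_k(b)\le k3^k(\lambda^k/k!)^{1/3}\le C,$$

and $\sum_xh_x\le\eta$ if $c_1$ is small.

It remains to check that the family lies in $\mathcal P_M$. Level $j$ contributes at most $\sqrt{c_1}\,\zeta_j$ to $\sum_x\sqrt{h_x}$, where

$$\zeta_j:=\frac{a^{3j/2}\lambda^{j/4}}{j!\,n^{1/4}}.$$

Now $\zeta_k^2=b^2(\alpha_k(a)/\beta_k(b))^3\le b^2$, and $\zeta_j/\zeta_{j-1}=a^{3/2}\lambda^{1/4}/j\ge2$ for $j\le k$. For $c_1\le1/4$ it follows that

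$$\phi(p^\omega)\le\sqrt s+2\sqrt{c_1}\,b\le M.$$

Lemma 5 and (7) give the assertion. □

Now fix $a,b>0$ with $a+b\le M$, and write $m_k=\min\{\alpha_k(a),\beta_k(b)\}$. We have $m_1\le C/\sqrt n$ if $a\le1$, and $m_1\le Cm_2$ otherwise. By (5) it is enough to bound $\sum_{k\ge2}m_k$.

Let $l$ be the least $k\ge2$ with $\alpha_k(a)>\beta_k(b)$, and $l=\infty$ if there is none. Apply Proposition 6 with $k=\min\{l-1,\lfloor3a\sqrt\lambda\rfloor\}$, provided that this is at least 2, and use (6) for the remaining terms. This gives

$$\sum_{2\le k<l}m_k\le CR_n(\mathcal P_M).$$

If $l<\infty$, then $(l+i)!\ge l!\,i!$ implies $\sum_{k\ge l}m_k\le C\beta_l(b)$. Choose $a'<a$ with $\alpha_l(a')=\beta_l(b)$. This number is at most $CR_n(\mathcal P_M)$, by Proposition 6 if $l\le3a'\sqrt\lambda$ and by (6) otherwise. The lower bound is proved.

### 4.2. The upper bound

For $\tau\ge0$ put

$$B(\tau):=\sum_i\min\{p_i,\tau\},\qquad\Delta_\tau(x):=\sum_i(|x_i|-\tau)_+.$$

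The second quantity is the $\ell_1$-distance from $x$ to the set of sequences bounded by $\tau$. Consequently,

$$\begin{gathered}\Delta_{\tau+\tau'}(x+y)\le\Delta_\tau(x)+\Delta_{\tau'}(y),\qquad\tau\Delta_\tau(x)\le\|x\|_2^2,\\ \Delta_{K\tau}(y\star x)\le K\Delta_\tau(x)\quad\text{if }\|y\|_1\le K.\end{gathered}\tag{8}$$

The next lemma explains why no threshold has to be chosen by the statistician.

**LEMMA 7.** *Suppose that $x_i^\dagger=(x_i-t)_+$ defines a probability mass function. Then, for every $\tau>0$,*

$$\|x^\dagger-p\|_1\le2B(2\tau)+2\Delta_\tau(x-p).$$

PROOF. The positive and negative parts of $x^\dagger-p$ have the same mass, so it suffices to bound one of them. If $t\ge\tau$, then $x_i^\dagger-p_i\le(|x_i-p_i|-\tau)_+$. If $t<\tau$, then

$$p_i-x_i^\dagger\le\min\{p_i,\tau+|x_i-p_i|\}\le\min\{p_i,2\tau\}+(|x_i-p_i|-\tau)_+.\qquad\square$$

The linearization in BG requires $\|q_n-q\|_1$ to be small, which can fail for the sample sizes in Corollary 2(a). The generating functions are close much earlier. We prove this by a Gaussian comparison of the kind used by Bartlett and Mendelson (2002).

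**LEMMA 8.** $E\sup_{|z|\le1}|\hat q_n(z)-\hat q(z)|\le C\phi(p)/\sqrt n$.

PROOF. Write $Y_j=\sum_iiN_{ji}$ in terms of claim counts, and put $N_{j\cdot}=\sum_iN_{ji}$ and $V_i=\sum_jN_{j\cdot}N_{ji}$. Then $EV_i=n\lambda(1+\lambda)p_i$. For $z,y$ in the closed unit disc, telescoping the products and applying the Cauchy–Schwarz inequality gives

$$\sum_j|z^{Y_j}-y^{Y_j}|^2\le\sum_j\Big(\sum_iN_{ji}|z^i-y^i|\Big)^2\le\sum_iV_i|z^i-y^i|^2.$$

Let $f$ be one of the four functions $\pm\operatorname{Re}$, $\pm\operatorname{Im}$, and let $\xi_j,\xi_i',\xi_i''$ be independent standard normal variables. The Sudakov–Fernique inequality states that, of two centered Gaussian processes, the one with the larger increment variances has the larger expected supremum [Vershynin (2018), Theorem 7.2.11]. Applied conditionally on the counts, it yields

$$\begin{aligned}E\sup_z\sum_j\xi_jf(z^{Y_j})&\le E\sup_z\sum_i\sqrt{V_i}\,(\xi_i'\operatorname{Re}z^i+\xi_i''\operatorname{Im}z^i)\\&\le\sum_i\sqrt{2EV_i}\le C\sqrt n\,\phi(p).\end{aligned}$$

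By symmetrization, $E\sup_zf(\hat q_n(z)-\hat q(z))$ is at most $\sqrt{2\pi}/n$ times the left-hand side. These four suprema are nonnegative, as $z=1$ shows, so their sum bounds $\sup_z|\hat q_n(z)-\hat q(z)|$. □

Put $u=r\star(q_n-q)$, so that $\hat q_n=\hat q\,(1+\hat u)$, and let

$$\Omega_n:=\Big\{\sup_{|z|\le1}|\hat u(z)|\le\min\{1,\lambda\}/4\Big\}.$$

Lemma 8 and Markov's inequality give

$$P(\Omega_n^c)\le C\phi(p)/\sqrt n.\tag{9}$$

**PROPOSITION 9.** *On $\Omega_n$ the recursion (1) is well defined and has a summable solution, and*

$$E\big[(|\lambda_n-\lambda|^2+\|p_n-p\|_2^2)\mathbb 1_{\Omega_n}\big]\le C/n.\tag{10}$$

*Further, for $\tau\ge1/n$ and $\psi(y):=\min\{\sqrt{y/n},\,y/(n\tau)\}$,*

$$E\|p_n^\dagger-p\|_1\le C\Big(B(\tau)+\sum_i\psi(q_i)+\frac{\phi(p)}{\sqrt n}\Big).\tag{11}$$

PROOF. On $\Omega_n$ we have $|\lambda_n-\lambda|=|\log(1+u_0)|\le2|u_0|\le\lambda/2$. The polynomial $\hat q_n$ has no zero in the closed unit disc. It therefore has an analytic logarithm on a larger disc that is real at 0, and the Taylor coefficients of this logarithm are summable. Comparing coefficients in $\hat q_n'=(\log\hat q_n)'\hat q_n$ identifies them with $\lambda_n(p_n-\delta_0)$.

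On the closed unit disc the same logarithm equals $\lambda(\hat p-1)+\log(1+\hat u)$, with the principal branch in the last term. Hence

$$\lambda_n(p_n-p)=u+v+(\lambda-\lambda_n)(p-\delta_0),\tag{12}$$

where $|\hat v|=|\log(1+\hat u)-\hat u|\le|\hat u|^2$. For each $z$, $\hat u(z)$ is an average of $n$ independent centered variables bounded by $2e^{2\lambda}$. Parseval's identity thus gives

$$E\|u\|_2^2\le C/n,\qquad E\big[\|v\|_2^2\mathbb 1_{\Omega_n}\big]\le\sup_{|z|=1}E|\hat u(z)|^4\le C/n^2.$$

This proves (10).

Let $K=2(e^{2\lambda}+1)/\lambda$. By (8) and (12), on $\Omega_n$,

$$\Delta_{K\tau}(p_n-p)\le C\big(\Delta_\tau(q_n-q)+\|v\|_2^2/\tau+|u_0|\big).$$

Since $\operatorname{var}q_{n,i}\le q_i/n$, we have $E\Delta_\tau(q_n-q)\le\sum_i\psi(q_i)$. The other two terms contribute at most $C/\sqrt n$ to the expectation. On $\Omega_n$ we now apply Lemma 7 with $K\tau$ in place of $\tau$ and use $B(2K\tau)\le2KB(\tau)$. On $\Omega_n^c$ the loss is at most 2, and (9) completes the proof. □

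For the finite version in Section 3, apply Lemma 7 on $\{1,\dots,z_n\}$, after moving the mass of $p$ beyond $z_n$ to the point 1. As $q_i\ge\lambda e^{-\lambda}p_i$, the expectation of this mass is at most $CP(Y_{n+1}>z_n)\le C/n$. Both sides of Lemma 7 are Lipschitz in $p$ with respect to $\|\cdot\|_1$, so (11) remains valid.

**LEMMA 10.** *Let $I\subset\mathbb N$, $a=\sum_{i\in I}p_i^{1/2}$ and $k\in\mathbb N\cup\{\infty\}$. Then $q=q'+q''$ with nonnegative sequences satisfying*

$$\phi(q')\le C\sum_{0\le j<k}\frac{(a\sqrt\lambda)^j}{j!},\qquad\|q''\|_1\le\frac{\lambda^k}{k!}+\lambda\sum_{i\notin I}p_i.$$

*For $k=\infty$ the term $\lambda^k/k!$ is omitted.*

PROOF. Let $q'$ be the part of $q$ that comes from the event that there are fewer than $k$ claims, all with sizes in $I$. The bound for $q''$ is then a union bound.

Put $x_i=\sqrt{\lambda p_i}$. The square root is subadditive, so

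$$\phi(q')\le\sum_m\prod_{i\in I}\frac{x_i^{m_i}}{\sqrt{m_i!}},$$

where the sum is over all count vectors $m$ on $I$ with total less than $k$. Separating the indices with $m_i=1$ from the others bounds this by

$$\Big(\sum_{J\subset I,\ |J|<k}\ \prod_{i\in J}x_i\Big)\prod_{i\in I}\Big(1+\sum_{l\ge2}\frac{x_i^l}{\sqrt{l!}}\Big).$$

The first factor is at most $\sum_{j<k}(a\sqrt\lambda)^j/j!$. Since $\sum_ix_i^l\le\lambda^{l/2}$ for $l\ge2$, the second is at most $\exp(\sum_{l\ge2}\lambda^{l/2}/\sqrt{l!})$. □

We can now prove the upper bound. Write $\rho=\rho(n,M)$ and $\varepsilon=\rho+2M/\sqrt n$. The term $k=1$ with $a=b=M/2$ shows that $\rho\ge cM/\sqrt n$, so $\varepsilon\le C\rho$. As the loss is at most 2, we may assume that $\varepsilon<1$.

Given $p\in\mathcal P_M$, choose $\tau$ with $B(\tau)=\varepsilon$, which is possible by continuity. From $B(\tau)\le M\sqrt\tau$ we obtain $\tau\ge4/n$. Put

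$$I=\{i:p_i>n\tau^2\},\qquad a=\sum_{i\in I}p_i^{1/2},\qquad b=\sum_{i\notin I}p_i^{1/2}.$$

For $i\in I$ we have $\tau\le\sqrt{p_i/n}$. Hence $\varepsilon=B(\tau)\le M/\sqrt n+b\sqrt\tau$, which implies

$$1/\tau\le4b^2/\varepsilon^2.$$

For $i\notin I$ we have $p_i/(n\tau)\le\min\{p_i,\tau\}$.

Let $k$ be the least positive integer with $\alpha_k(a)>\beta_k(b)$. If there is none, put $k=\infty$ and $\beta_\infty=0$. By the definition of $\rho$,

$$\sum_{1\le j<k}\alpha_j(a)+\beta_k(b)\le\rho\le\varepsilon.$$

The function $\psi$ is concave with $\psi(0)=0$, and hence subadditive. Lemma 10 therefore gives

$$\begin{aligned}\sum_i\psi(q_i)&\le\frac{\phi(q')}{\sqrt n}+\frac{\|q''\|_1}{n\tau}\\&\le C\Big(\frac1{\sqrt n}+\sum_{1\le j<k}\alpha_j(a)\Big)+\frac{4\beta_k(b)^3}{\varepsilon^2}+\lambda B(\tau)\le C\varepsilon.\end{aligned}$$

Inserting this into (11) completes the proof of Theorem 1. □

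### 4.3. Proof of Corollary 2

Summing the $\beta_k$ and the $\alpha_k$ separately shows that

$$\rho(n,M)\le C\min\big\{(M^2/n)^{1/3},\ e^{M\sqrt\lambda}/\sqrt n\big\}.\tag{13}$$

For the lower bound in (a), take $a=b=M/2$ and $k=\lceil A/2\rceil$. Then $\alpha_k(a)\ge c$ and $\beta_k(b)\ge c(M^2/n)^{1/3}$, with $c$ depending on $\lambda$ and $A$.

For the lower bound in (c), fix $a<M$ and $b=M-a$. For each $k$, the minimum equals $\alpha_k(a)$ when $n$ is large. Hence $\liminf\sqrt n\,\rho(n,M)\ge e^{a\sqrt\lambda}-1$, and we let $a\uparrow M$.

For (b), put $L=\log n$ and write $k=xL/\log L$. Uniformly in $0<x\le1$ and $a,b\in[M/2,M]$, Stirling's formula gives

$$\alpha_k(a)=n^{(\gamma-1)x-1/2+o(1)},\qquad\beta_k(b)=n^{-(1+x)/3+o(1)}.$$

There are $n^{o(1)}$ such terms, and those with $x>1$ contribute at most $n^{-2/3+o(1)}$. The smaller of the two exponents is maximal at $x=1/(6\gamma-4)$, where it equals $-(2\gamma-1)/(6\gamma-4)$. Using $a=b=M/2$ to bound $\rho$ from below and $a=b=M$ to bound it from above, we obtain (b). □

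## 5. Proof of Theorem 3

We need two facts about the exponential function on $\ell_1$, which is one-to-one (BG, Section 4). Let $y_0=\lambda(p-\delta_0)$. Since $\|q\|_1=1$,

$$\|\exp(y)-q\|_1\le\exp(\|y-y_0\|_1)-1.\tag{14}$$

Conversely, suppose that $\|f-q\|_1\le e^{-2\lambda}/2$. As in Lemma 3 of BG, the logarithmic series for $\delta_0+r\star(f-q)$ converges and shows that

$$f=\exp(y)\qquad\text{with}\quad\|y-y_0\|_1\le2e^{2\lambda}\|f-q\|_1.\tag{15}$$

The assertion about $p_n^\dagger$ follows from Theorem 1 and (13).

Suppose that $\log M_n=o(\log n)$. We have $E|q_{n,i}-q_i|\le\min\{\sqrt{q_i/n},2q_i\}$. For each fixed $k$, Lemma 10 with $I=\mathbb N$ gives

$$\sup_{p\in\mathcal P_{M_n}}E\|q_n-q\|_1\le CM_n^k/\sqrt n+2\lambda^k/k!.$$

The left-hand side therefore tends to 0, and (15) shows that $p_n$ is uniformly consistent. Taking positive parts does not increase the error, and the subsequent rescaling at most doubles it. Deleting the entries beyond $z_n$ adds at most

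$$\sum_{i>z_n}p_i\le C\sum_{i>z_n}q_i\le C\|q_n-q\|_1.$$

So $p_n^{(1)}$ and $p_n^{(2)}$ are uniformly consistent as well.

If $\log M_n\ne o(\log n)$, there is a $\vartheta\in(0,1)$ such that $M_n^2\ge n^\vartheta$ along a subsequence, to which we now restrict ourselves. Let $p$ be uniform on a set $S$ of $s=\lfloor n^\vartheta\rfloor$ powers of two. Then $p\in\mathcal P_{M_n}$, and $P(\Omega_n)\to1$ by (9).

Fix $k>1/\vartheta$. Each point of level $k$ has $q$-probability at least $e^{-\lambda}(\lambda/s)^k$, and at most $n$ of these points are observed. Thus, for every sample,

$$\sum_i(q_{n,i}-q_i)_+=\sum_i(q_i-q_{n,i})_+\ge\Big(\binom sk-n\Big)e^{-\lambda}\Big(\frac\lambda s\Big)^k\to\frac{e^{-\lambda}\lambda^k}{k!}.$$

Let $T$ be $p_n$ or $p_n^{(2)}$. On $\Omega_n$, the sequence $\Psi(\lambda_n,T)$ agrees with $q_n$ on $\{0,\dots,z_n\}$, which contains the support of $q_n$. By (14), the left-hand side above is at most

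$$\exp\big(\lambda_n\|T-p\|_1+2|\lambda_n-\lambda|\big)-1.$$

Since $\lambda_n\to\lambda$ in probability by (10), there is a $d>0$ such that $P(\|T-p\|_1\ge d)\to1$.

Finally, (10) also shows that

$$\sum_{i\in S}|p_{n,i}-p_i|\le\sqrt s\,\|p_n-p\|_2=o_P(1).$$

The entries of $p_n$ outside $S$ therefore have sum $o_P(1)$ and absolute sum at least $d-o_P(1)$. Their positive parts have sum at least $d/2-o_P(1)$. Hence $p_n^{(1)}$ puts mass at least $d/(2+d)-o_P(1)$ outside the support of $p$. □

## 6. Proof of Theorem 4

We first construct the class in (a). For each $h\in\{2^{-1},2^{-2},\dots\}$ with $h^\sigma\le1/4$, let

$$m=\lceil h^{\sigma-1}\rceil,\qquad s=\lceil\sqrt{2m}\,\rceil+1.$$

Then $h^\sigma\le mh\le2h^\sigma\le1/2$ and $\binom s2\ge m$. Choose a set $S_h$ of $s$ powers of two, with disjoint sets for different $h$. Form the family (3) from $S_h$ and $m$ points of level 2, with $h_x=h$ for all $x$. Let $\mathcal C$ be the union of these families.

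A single directly observed claim identifies the family. If we estimate $\omega_x$ by the indicator that $x$ has been observed, the risk is at most

$$2mhe^{-nh}\le4h^\sigma e^{-nh}\le4n^{-\sigma}.$$

For the totals, Lemma 5 with $\eta=1/2$ applies whenever $h\le c_0\lambda/(2s\sqrt n)$. As $s\le4\sqrt m$, this holds if $nh^{1+\sigma}\le c$. The largest admissible $h$ with this property is of order $n^{-1/(1+\sigma)}$, and $R_n(\mathcal C)\ge mh/4\ge h^\sigma/4$. This proves (a).

For (b) we use a weighted form of the selection method of Yatracos (1985); see also Devroye and Lugosi (2001).

**LEMMA 11.** *Let $f^1,\dots,f^N$ be probability mass functions, with weights $L_j$ such that $\sum_je^{-L_j}\le1$. From a sample of size $n$ from $q$ one can select an index $J$ with*

$$E\|f^J-q\|_1\le C\min_j\Big(\|f^j-q\|_1+\sqrt{(L_j+1)/n}\Big).$$

PROOF. Put $e_j=\sqrt{L_j/n}$, $A_{jl}=\{i:f_i^j>f_i^l\}$ and

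$$d(f)=\max_{j,l}\big(|f(A_{jl})-q_n(A_{jl})|-e_j-e_l\big)_+.$$

Let $J$ minimize $d(f^j)+e_j$. Evaluation on $A_{Jj}$ shows that, for every $j$,

$$\tfrac12\|f^J-f^j\|_1\le d(f^J)+d(f^j)+2e_J+2e_j\le4\big(d(f^j)+e_j\big).$$

Also $d(f^j)\le d(q)+\|f^j-q\|_1$. Hoeffding's inequality gives

$$P(d(q)>t)\le\sum_{j,l}2e^{-2n(t+e_j+e_l)^2}\le2e^{-2nt^2},$$

so that $Ed(q)\le C/\sqrt n$. □

By (14), (15) and the bound $\|p'-p\|_1\le2$,

$$\|\Psi(\lambda,p')-\Psi(\lambda,p)\|_1\asymp\|p'-p\|_1\qquad\text{for all }p,p'\in\mathcal P.\tag{16}$$

Lemma 11 can therefore be used to select among candidates for $p$.

Split $3n$ totals into three blocks of size $n$, and let $1\le m\le n$. Let $T$ be an estimator based on the first block, with maximal risk $\varepsilon$ over $\mathcal C$. Let $U$ be an estimator for $m$ direct observations, with maximal risk $\varepsilon'$ over $\mathcal C$.

Draw an artificial sample $X_1',\dots,X_m'$ from $T$. For $k=0,\dots,m$, consider all ways of overwriting $k$ of its entries by observations from the second block. Applying $U$ to each resulting sample gives a list of candidates, to which we assign the weights $(2k+1)\log(2n)$. There are at most $\binom mkn^k\le n^{2k}$ candidates for each $k$, so the weights satisfy the condition of Lemma 11. We use the third block to select one of them.

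We claim that the list is likely to contain $U$ evaluated at an exact sample from $p$. Condition on the first block and put $\theta=\|T-p\|_1/2$. If $\theta=0$ no overwriting is needed, so suppose that $\theta>0$. The following two independent randomizations serve only for the analysis.

First, mark each artificial observation with probability $(1-p_x/T_x)_+$, where $x$ is its value. The number $K$ of marks is binomial with parameters $m$ and $\theta$.

Second, retain each observation of the second block with probability $\lambda e^{-\lambda}(p_y-T_y)_+/q_y$, where $y$ is its value. This is at most 1 because $q_y\ge\lambda e^{-\lambda}p_y$. The number $K'$ retained is binomial with parameters $n$ and $\lambda e^{-\lambda}\theta$. Given $K'$, the retained values are independent with mass function $(p-T)_+/\theta$.

Extend the retained values by further independent draws to an infinite sequence, and overwrite the marked entries by its first $K$ terms. The resulting $m$ variables are independent with mass function

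$$\min\{p,T\}+(p-T)_+=p.$$

They form one of the listed samples, with $k=K$, unless $K>K'$. By independence,

$$P(K>K')\le EK\cdot E\frac1{K'+1}\le\frac{m\theta}{(n+1)\lambda e^{-\lambda}\theta}\le C\frac mn.$$

On this exceptional event we compare with the candidate for $k=0$, whose error is at most 2.

Unconditionally, $2EK\le m\varepsilon$. By Lemma 11, (16) and Jensen's inequality, the selected candidate has risk at most

$$C\Big(\varepsilon'+\frac mn+\sqrt{\frac{(m\varepsilon+1)\log(2n)}n}\Big).$$

Averaging the estimator over the artificial sample removes the randomization and does not increase the risk. Taking infima over $T$ and $U$, we obtain

$$R_{3n}(\mathcal C)\le C\Big(D_m(\mathcal C)+\frac mn+\sqrt{\frac{(mR_n(\mathcal C)+1)\log(2n)}n}\Big).\tag{17}$$

For $n\ge2$ put

$$\varepsilon_n=\Big(\frac{\log(2n)}n\Big)^{\sigma/(1+\sigma)},\qquad m=\Big\lfloor\Big(\frac n{\log(2n)}\Big)^{1/(1+\sigma)}\Big\rfloor.$$

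Then $D_m(\mathcal C)=O(\varepsilon_n)$ and $m\log(2n)/n\le\varepsilon_n$. Since $\sigma\le1$, we also have $\log(2n)/n\le\varepsilon_n^2$. As $\varepsilon_n\le3\varepsilon_{3n}$, it follows from (17) that the ratios $x_j=R_{3^j}(\mathcal C)/\varepsilon_{3^j}$ satisfy

$$x_{j+1}\le C'(1+\sqrt{x_j}),$$

with $C'$ independent of $j$. They are therefore bounded. Since $R_n(\mathcal C)$ is nonincreasing in $n$, this proves (b). □

## 7. Comments

**7.1. The summability condition.** To pass from $\phi(p)<\infty$ to $\phi(q)<\infty$, BG use a series bound whose logarithm is asymptotic to $\lambda\phi(p)^2/2$ for large $\phi(p)$. Lemma 10 with $I=\mathbb N$ and $k=\infty$ improves this to

$$\phi(q)\le Ce^{\sqrt\lambda\,\phi(p)}.$$

This is sharp up to the factor $C$. Indeed, if $p$ is uniform on $s$ powers of two, then

$$\phi(q)\ge e^{-\lambda/2}\big(1+\sqrt{\lambda/s}\big)^s\ge e^{-\lambda}e^{\sqrt\lambda\,\phi(p)}.$$

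**7.2. Remaining questions.** We do not know whether the logarithm in Theorem 4(b) can be removed. The estimator constructed there involves an exhaustive search and is not meant for computation. We have not tracked the dependence of the constants $c$ and $C$ on $\lambda$. Theorem 3 does not cover the recursively truncated estimators of Buchmann and Grübel (2004).

**7.3. Concluding remarks.** By (16), compounding and its inverse are both Lipschitz in total variation, so decompounding is well posed in the analytic sense. The loss in Theorems 1 and 4 has a different source. A rare claim size is established by a single direct observation, but among the totals it must be distinguished from sums of common claims with the same value. In this statistical sense the slower rate that BG had first expected does occur.
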